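# How often strengthening gap junctions can block and restore action potential propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stronger gap junctions can block an action potential. Munro Krull and Börgers explained this with a model containing only a cubic firing current and ohmic junctions, in which a single cell fires for at most one interval, or *window*, of conductances $g$. We ask how far this picture extends to networks of $N$ identical cells of that kind, with all conductances proportional to $g$. If the junctions may have unequal weights, the largest possible number of windows lies between $2^{\lfloor N/2\rfloor}$ and $3\cdot5^{N+1}$. For rational firing thresholds, we then consider identical junctions and boundedly many neighbors per cell. A network of polynomial size can read the first $n$ binary digits of the position of $g$ in a fixed interval, and fire according to any given Boolean circuit of these digits, except near points where the digits change. Such networks can have $2^{N^c}$ windows for some $c>0$, and deciding whether any $g$ allows propagation is NP-hard. They also attain the optimal order, $1/\sigma$, for the number of alternations between block and propagation in that interval that survive threshold errors of size $\sigma$.

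## 1. Introduction

Gap junctions let current flow from one cell into the next, and in heart and nervous tissue this current can carry an action potential (AP) across a network. The same junctions also drain current from a cell that is about to fire. More coupling is therefore not always better. Rohr et al. [12] restored conduction in cultured cardiac tissue by partially uncoupling the cells.

Munro Krull and Börgers [11] gave a geometric explanation. They considered a cell with a cubic firing current, one firing neighbor, and $k$ resting neighbors, all attached with conductance $g$. The largest $k$ that permits firing first rises and then falls with $g$. For fixed $k$ there is thus at most one window of conductances. They obtained a similar picture for a simplified regular tree, and suggested that heterogeneous networks might be understood through their most highly connected point.

Related work treats the fully coupled equations. Keener [6] proved that weak coupling blocks propagation in a chain. On regular trees [4, 7], and most recently on periodic trees [5], analysis and simulation show fronts that are pinned, then advance, are pinned again, and finally retreat as $g$ grows. This is again one window of forward propagation. Matano and Jimbo [9] constructed metric graphs with partial and one-way propagation. Weakly coupled networks have exponentially many stable equilibria [8], but that count does not say which one is reached from rest. We know of no earlier bounds on the growth of the number of windows with the size of the network.

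We show that, with arbitrary junction weights, the maximal number of windows grows exponentially with the number of cells, and no faster (Theorem 3.2). For rational thresholds, we then construct networks with identical junctions and bounded degree that read the digits of their own conductance within a fixed interval (Theorem 4.5). It follows that no efficiently computable criterion can decide whether a working conductance exists, unless P = NP (Theorem 5.1). The same networks tolerate threshold errors as well as any network can, up to a constant factor (Theorem 5.2).

Several ingredients are borrowed. Successive approximation and resistor ladders are standard in analog-to-digital conversion. Tank and Hopfield [14] built a neural converter using inhibitory connections. Carstensen [2] showed that a minimum cut can change exponentially often with one parameter, which is a combinatorial relative of Section 3. Logic gates in excitable media appear in [15], and the removal of negations from circuits in [3]. Our difficulty is that gap junctions are symmetric and a firing cell never inhibits another. The only negation available is the effect studied in [11]: some cells stop firing when $g$ rises.

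## 2. Propagation into one cell of a network

### 2.1. Model

As in [11], let $F(v)=v(v-v_T)(1-v)$ with $0<v_T<1/2$. We consider $N$ cells governed by

$$
\frac{dv_i}{dt}=F(v_i)+g\Big[p_i(1-v_i)-q_iv_i+\sum_j w_{ij}(v_j-v_i)\Big],\qquad v_i(0)=0. \tag{2.1}
$$

The *weights* $p_i$, $q_i$ and $w_{ij}=w_{ji}$ are nonnegative and fixed, while $g>0$ varies. The weight $p_i$ connects cell $i$ to upstream neighbors held at $1$, and $q_i$ connects it to downstream neighbors held at $0$. The single cell of [11] is the case $N=1$, $p_1=1$, $q_1=k$.

The network has *identical junctions* if all $w_{ij}\in\{0,1\}$ and all $p_i,q_i$ are integers. Cell $i$ then has $p_i+q_i+\sum_jw_{ij}$ neighbors, each attached with conductance $g$. We call this number its *degree*.

We write the right-hand side of (2.1) as $gR_i(v)$. It is nondecreasing in $v_j$ for $j\ne i$, and $R(\mathbf 0)\ge0\ge R(\mathbf 1)$. By the comparison principle for cooperative systems [13], the solution increases to an equilibrium $v^\infty\in[0,1]^N$. Moreover, $v^\infty\le\bar v$ whenever $\bar v\in[0,1]^N$ and $R(\bar v)\le0$.

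**Definition 2.1.** Cell $i$ *fires* if $v_i^\infty>1/2$. One cell is designated as the *target*. A *window* is a connected component of the set of $g>0$ at which the target fires.

The comparison principle can be applied to part of a network. Let $U$ be a set of cells, and hold all other cells at their values in $v^\infty$. We call $\bar v\in[0,1]^U$ a *barrier* if it makes $R_i\le0$ for all $i\in U$.

**Lemma 2.2.** *If $\bar v$ is a barrier, then $v^\infty\le\bar v$ on $U$. In particular, $v_i^\infty$ is the smallest root of $R_i$ in $[0,1]$ when the other cells are held at their limiting values.*

*Proof.* Let $\hat v=\min(\bar v,v^\infty)$ on $U$ and $\hat v=v^\infty$ elsewhere. Each coordinate of $\hat v$ agrees with one of the two configurations, and its other coordinates lie below that configuration. Hence $R(\hat v)\le0$, so $v^\infty\le\hat v$. ∎

### 2.2. Cells near the peak act as switches

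Put $\lambda=F'(v_T)$ and $\mu=1-2v_T$. The firing region of [11] has its peak at $g_{\rm peak}=\lambda v_T$, $k_{\rm peak}=1/v_T-1$. There, the line representing the junctional current is tangent to $F$ at $v_T$, and meets $F$ again at $1-v_T$. We place our cells close to this peak and measure voltage by

$$b(v)=(v-v_T)/\mu .$$

Let $\varepsilon>0$ be small, and write

$$g=1+\varepsilon^2x,\qquad 0\le x\le1 .$$

For $|\alpha|\le1$, let $T_\alpha$ be the tangent to $F$ at $c=v_T-\varepsilon\alpha/\lambda$. It meets $F$ again at $z=1+v_T-2c$. Define

$$
\Phi_\alpha(v)=\frac{F(v)}g-T_\alpha(v)=(v-c)^2(z-v)+\Big(\frac1g-1\Big)F(v). \tag{2.2}
$$

Since $F(c)=-\varepsilon\alpha+O(\varepsilon^2)$, we have on $[0,1]$

$$
\Phi_\alpha(v)=(v-c)^2(z-v)+\varepsilon^3\alpha x+O\big(\varepsilon^2|v-c|+\varepsilon^4\big). \tag{2.3}
$$

**Definition 2.3.** Cell $i$ is a *switch* with *sensitivity* $\alpha$ and *bias* $h$ if

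$$
p_i=-T_\alpha(0)-v_T\sum_jw_{ij}-\varepsilon^3h,\qquad p_i+q_i=F'(c)-\sum_jw_{ij}.
$$

For our switches $h$ will be bounded and $\sum_jw_{ij}=O(\varepsilon)$. Thus $(p_i,q_i)$ tends to $(g_{\rm peak},g_{\rm peak}k_{\rm peak})$ as $\varepsilon\to0$, and both weights are positive. Substitution gives

$$
R_i=\Phi_\alpha(v_i)+\varepsilon^3I_i,\qquad I_i=\varepsilon^{-3}\sum_jw_{ij}(v_j-v_T)-h. \tag{2.4}
$$

We call $I_i$ the *input*. A junction has *strength* $J$ if its weight is $\varepsilon^3J/\mu$. It then contributes $Jb(v_j)$ to the input.

**Lemma 2.4.** *Let $A$ be fixed and $\varepsilon$ sufficiently small. The following hold with constants depending only on $v_T$ and $A$.*

*(a) If $|I|\le A$ and $v\in[0,1]$ solves $\Phi_\alpha(v)+\varepsilon^3I=0$, then $b(v)=O(\varepsilon)$ when $v\le1/2$, and $b(v)=1+O(\varepsilon)$ when $v>1/2$.*

*(b) In the case $v\le1/2$, we also have $\alpha x+I\le O(\varepsilon)$.*

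*(c) $\Phi_\alpha(c)=\varepsilon^3(\alpha x+O(\varepsilon))$ and $\Phi_\alpha(z+\varepsilon)\le-A\varepsilon^3$.*

*Proof.* In (a), eq. (2.3) gives $(v-c)^2|z-v|=O(\varepsilon^2)$. We have $z-v\ge\mu/4$ if $v\le1/2$, and $v-c\ge\mu/4$ otherwise. This proves (a). For $v\le1/2$ we now know that $|v-c|=O(\varepsilon)$. The first term of (2.3) is then nonnegative and the error is $O(\varepsilon^4)$, which proves (b). For (c), evaluate (2.3) at the two points. At $z+\varepsilon$ its first term is at most $-\mu^2\varepsilon/4$, and the others are $O(\varepsilon^2)$. ∎

A switch therefore ends near $v_T$ or near $1-v_T$, and the level $1/2$ in Definition 2.1 plays no special role. It fires exactly when its two lower equilibria have disappeared, as in [11]. Raising $g$ helps it if $\alpha>0$ and hinders it if $\alpha<0$.

## 3. Propagation through a network with unequal junctions

### 3.1. Switches fire by a threshold rule

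Consider a network of switches whose sensitivities $\alpha_i$, biases $h_i$ and strengths $J_{ij}\ge0$ do not depend on $\varepsilon$. For fixed $x$ and a set $S$ of cells, put

$$M_i(S)=\alpha_ix+\sum_{j\in S}J_{ij}-h_i .$$

**Proposition 3.1.** *Suppose that $S=\{i_1,\dots,i_r\}$ satisfies $M_{i_k}(\{i_1,\dots,i_{k-1}\})>0$ for all $k$, and $M_i(S)<0$ for all $i\notin S$. Then for small $\varepsilon$, exactly the cells in $S$ fire.*

*Proof.* The inputs are bounded on $[0,1]^N$ independently of $\varepsilon$, so Lemma 2.4 applies. Set $\bar v_i=z_i+\varepsilon$ on $S$ and $\bar v_i=c_i$ elsewhere. By part (c), $R_i(\bar v)\le0$ on $S$, and $R_i(\bar v)=\varepsilon^3(M_i(S)+O(\varepsilon))<0$ off $S$. So no cell outside $S$ fires.

If $i_1,\dots,i_{k-1}$ fire, part (a) gives $\alpha_{i_k}x+I_{i_k}\ge M_{i_k}(\{i_1,\dots,i_{k-1}\})-O(\varepsilon)$. By part (b), $i_k$ fires too. ∎

### 3.2. The number of windows can grow exponentially, but no faster

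Let $W(N)$ be the largest number of windows of any network (2.1) with $N$ cells.

**Theorem 3.2.** *For every $v_T\in(0,1/2)$ and $N\ge2$,*

$$2^{\lfloor N/2\rfloor}\le W(N)\le3\cdot5^{N+1}.$$

*Proof of the lower bound.* For $n\ge2$, take switches $P_j,Q_j$, $1\le j\le n$, with

$$
\begin{aligned}
P_j:&\quad \alpha=9^{-j}, & h&=9^{-j}\big(1-\tfrac32\,3^{-j}\big),\\
Q_j:&\quad \alpha=-9^{-j}, & h&=-9^{-j}\cdot\tfrac32\,3^{-j}.
\end{aligned}
$$

For $i<j$, join $Q_i$ to $P_j$, and $P_i$ to $Q_j$, with strength $2\cdot3^{-i}9^{-j}$.

Consider the $2^n$ points $x=\sum_{j\le n}2d_j3^{-j}$ with $d_j\in\{0,1\}$. Let $S$ contain $P_j$ when $d_j=1$, and $Q_j$ when $d_j=0$. The number

$$r_j=x-\sum_{i<j}2d_i3^{-i}-\tfrac32\,3^{-j}$$

is at least $\frac123^{-j}$ if $d_j=1$, and at most $-\frac123^{-j}$ if $d_j=0$. Let $S_j$ consist of the members of $S$ with index less than $j$. Using $\sum_{i<j}2\cdot3^{-i}=1-3^{1-j}$, we find

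$$M_{P_j}(S_j)=9^{-j}r_j,\qquad M_{Q_j}(S_j)=-9^{-j}r_j .$$

So this quantity is positive for the cell of the pair that belongs to $S$, and at most $-\frac1227^{-j}$ for the other. Cells with larger indices add at most

$$\sum_{k>j}2\cdot3^{-j}9^{-k}=\tfrac14\,27^{-j}.$$

The hypotheses of Proposition 3.1 therefore hold, and one small $\varepsilon$ serves for all $2^n$ points.

Take $P_n$ as the target. When the points are listed in increasing order, $d_n$ alternates between $0$ and $1$. Hence there are at least $2^{n-1}$ windows. We may delete $Q_n$ and then $P_{n-1}$, since neither has a remaining neighbor of larger index. This leaves $2n-2$ cells. For odd $N$, add an isolated cell.

*Proof of the upper bound.* Milnor [10] proved that a subset of $\mathbb R^k$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ connected components. Put $g=\zeta^2$ in the equilibrium equations of (2.1), and add the equation $v_{\rm target}+\eta^2=1/2$. These equations have degree at most $3$ in $(v,\zeta,\eta)\in\mathbb R^{N+2}$. Their solution set $V$ has at most $3\cdot5^{N+1}$ components.

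Every real equilibrium lies in $[0,1]^N$, as the equations at its smallest and largest coordinates show. It therefore lies above $v^\infty$. So the image of $V$ under $\zeta^2$ consists of $0$ and those $g>0$ at which the target does not fire. This image has at most $3\cdot5^{N+1}$ components. Since it contains $0$, its complement in $[0,\infty)$ has no more. ∎

The appendix shows that exponential growth persists when no neighbors are held at rest.

## 4. Propagation through a network with identical junctions

The construction above uses finely graded weights. We now replace them by wiring. Throughout this section $v_T$ and $\varepsilon$ are rational. All constants in $O(\cdot)$, and the final choice of $\varepsilon$, depend only on $v_T$.

Given $n\ge1$, let $m$ be the smallest integer with

$$\delta:=(4/5)^m\le2^{-n}/100 .$$

Then $m\ge24$, $m=O(n)$, and $\delta>2^{-n}/125$.

### 4.1. Finitely many weights suffice

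Suppose that all weights come from a fixed finite set of rationals, and that each cell has boundedly many nonzero $w_{ij}$. Multiply the weights by a common denominator $B_0$, and divide $g$ by $B_0$. The weights become integers, bounded by some $B$.

Replace cell $i$ by copies $(i,r)$, $r\in\mathbb Z/B\mathbb Z$, each with weights $p_i,q_i$. For $i<j$, join $(i,r)$ to $(j,r+k)$ for $0\le k<w_{ij}$. Every copy of $i$ has exactly $w_{ij}$ neighbors among the copies of $j$, so all copies follow the original voltage $v_i(t)$. The new network has identical junctions and bounded degree. It is therefore enough to work with finitely many weights.

To treat threshold errors later, we allow a constant current $e$ with $|e|\le\varepsilon^4\delta$ to be added to every equation (2.1). This amounts to replacing $p_i,q_i$ by $p_i+e/g$, $q_i-e/g$. These remain positive in our networks, so Lemma 2.2 still applies. The current shifts each input (2.4), and the right-hand side of (4.1) below, by at most $\varepsilon\delta$. We call these shifts *offsets* and omit them from the displayed equations.

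### 4.2. Wires, gates, and comparators

Our networks have three kinds of parts.

A **wire** is a path of $m$ switches with $\alpha=0$ and $h=75$, joined with strength $100$. Its first cell is joined with strength $100$ to a switch called its *driver*. Its last cell is joined to a gate or a ladder cell, defined next. We call the input received through that last junction the *load*.

A **gate** is a switch with $\alpha=0$ and $h\in\{-25,25,75\}$. It drives at most two wires. At most two wires end at it, each joined with strength $50$.

A **comparator** consists of a *sensor* and a *ladder*, together with one output wire and $m$ input wires.

- The sensor is a switch with $\alpha=\pm1$ and $h=1+\alpha/2$. It drives the output wire, which ends at a gate.
- The ladder is a path of cells $0,\dots,m$, joined with weight $\mu/\varepsilon$. These cells are not switches.
- Ladder cell $0$ is joined with weight $\varepsilon$ to the sensor. For $\ell\ge1$, ladder cell $\ell$ is joined with weight $\varepsilon$ to the last cell of input wire $\ell$, whose driver is a gate.
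- For ladder cell $\ell$, we choose $p,q>0$ in the ratio $v_T:(1-v_T)$ so that $p+q+\sum w=D_\ell\mu/\varepsilon$. Here $D_\ell=25/12$ for $\ell<m$, and $D_m=4/3$.

Only finitely many weights occur, and they are rational.

Write the ladder voltages as $v_T+\varepsilon^2Y_\ell$. Ladder cell $\ell$ then contributes $Y_\ell$ to the input of the attached switch. If $\beta_\ell$ is the value of $b$ at that switch, the equilibrium equations of the ladder are

$$
D_\ell Y_\ell-Y_{\ell-1}-Y_{\ell+1}=\beta_\ell+f(Y_\ell),\qquad f(Y)=\frac{F(v_T+\varepsilon^2Y)}{g\varepsilon\mu}, \tag{4.1}
$$

with $Y_{-1}=Y_{m+1}=0$.

Since $|F'|\le1$ on $[0,1]$, we have $|f(Y)|\le\varepsilon|Y|/\mu$. Evaluating (4.1) where $|Y_\ell|$ is largest gives

$$\max|Y_\ell|\le(12+O(\varepsilon))\max|\beta_\ell|+O(\varepsilon).$$

Always $|b|\le1/\mu$, so all inputs at $v^\infty$ are bounded by a constant, and Lemma 2.4 applies. Its part (a) now gives $|Y_\ell|\le13$. In particular, every load lies in $[-15,55]$.

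**Lemma 4.1.** *If the driver of a wire fires, all cells of the wire fire. Otherwise none does. A gate with $k$ firing incoming wires fires if and only if $50k>h$.*

*Proof.* A wire cell whose predecessor fires has input at least $100-15-75-O(\varepsilon)$, so it fires by Lemma 2.4(b). If the driver does not fire, the constant $v_T$ is a barrier on the wire. Indeed $\Phi_0(v_T)=0$, and every input is then at most $55-75+O(\varepsilon)$.

If $50k>h$, the gate's input is at least $25-O(\varepsilon)$, so it fires. Otherwise $50k-h\le-25$, and the constant $v_T$ is a barrier on the gate together with the wires it drives. ∎

So gates compute AND, OR and constants, and firing never travels backward along a wire. We say that a wire is in *state* $1$ if it fires, and in state $0$ otherwise.

### 4.3. Wires suppress small signals

A comparator must be accurate to within $O(\delta)$, whereas Lemma 2.4 gives voltages only to within $O(\varepsilon)$. The length of the wires removes this uncertainty.

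For $1\le|I|\le200$, let $\Psi(I)$ be the value of $b$ at the smallest root of $\Phi_0(v)+\varepsilon^3I=0$ in $[0,1]$. We claim that

$$
\Psi(I)-\mathbf 1_{\{I>0\}}=O(\varepsilon)\quad\text{in the } C^2 \text{ norm with respect to }(I,x). \tag{4.2}
$$

For $I\ge1$, Lemma 2.4 leaves only the simple root near $1-v_T$. It depends smoothly on $1/g-1$ and $\varepsilon^3I$, which gives (4.2). For $I\le-1$, substitute $b=\varepsilon^{3/2}\eta$ in (2.2). The equation becomes $\mu^3\eta^2+I+O(\varepsilon^{1/2})=0$, with the error bounded in $C^2$ for bounded $\eta$. It has two simple roots near $\pm\sqrt{-I/\mu^3}$, whose first and second derivatives are bounded. The third root of the cubic is near $b=1$. This proves (4.2).

By Lemma 2.2, a wire with driver value $b_0$ and load $y$ satisfies

$$
b_k=\Psi(100b_{k-1}+100b_{k+1}-75),\quad 1\le k\le m,\qquad b_{m+1}:=y/100. \tag{4.3}
$$

**Lemma 4.2.** *Let $s\in\{0,1\}$, $|b_0-s|\le1/20$, and $y\in[-15,55]$. Then (4.3) has exactly one solution with all $|b_k-s|\le1/20$. For $1\le k\le m$, the functions $b_k-s$ are $O(\varepsilon)$ in the $C^2$ norm with respect to $(b_0,y,x)$. Any admissible change of $b_0$ changes $b_m$ by $O(\varepsilon\delta)$, and any admissible change of $y$ changes $b_1$ by $O(\varepsilon\delta)$. Offsets preserve existence and uniqueness, and change the solution by $O(\varepsilon\delta)$.*

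*Proof.* On the indicated box, the arguments of $\Psi$ lie in $[5,135]$ if $s=1$, and in $[-95,-15]$ if $s=0$. By (4.2), the right-hand side of (4.3) maps the box into itself. It is a contraction in the maximum norm, with constant $\kappa=O(\varepsilon)$. This gives existence, uniqueness and the statement about offsets. Differentiating (4.3) once and twice gives the derivative bounds, uniformly in $m$.

Let $\Delta_k$ be the absolute change in $b_k$ caused by a change of $b_0$. For $k\ge1$ we have $\max_{j\ge k}\Delta_j\le\kappa\max_{j\ge k-1}\Delta_j$. Hence $\Delta_m\le\kappa^m\le\varepsilon\delta$. The argument for $y$ is the same, starting from the other end. ∎

### 4.4. One number decides whether a sensor fires

Let $\xi\in\{0,1\}^m$ be the word formed by the states of the input wires. We first study an *ideal* comparator. It has no offsets, the driver of input wire $\ell$ has $b=\xi_\ell$ exactly, and the output wire is in state $0$ with load $0$. We hold the sensor at a voltage $u$ with $|b(u)|\le1/20$.

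Lemma 4.2 gives $\beta_\ell=\omega_{\xi_\ell}(Y_\ell)$ for $\ell\ge1$, where $\omega_s-s=O(\varepsilon)$ in $C^2$. Also $\beta_0=b(u)$. Solved for its diagonal terms, (4.1) is then a fixed point equation for a map of $[-15,15]^{m+1}$ into itself. This map is a contraction in the maximum norm, with constant $24/25+O(\varepsilon)$. It has a unique fixed point, and differentiation gives

$$\partial_uY,\ \partial_u^2Y=O(1),\qquad \partial_xY=O(\varepsilon).$$

Let $b_1^{\rm out}$ be the value of $b$ at the first cell of the output wire. The value of $\varepsilon^{-3}R$ at the sensor is

$$H(u,\xi,x)=\varepsilon^{-3}\Phi_\alpha(u)+100\,b_1^{\rm out}+Y_0-h .$$

We define the *margin*

$$\Lambda(\xi,x)=\min_{|b(u)|\le1/20}H(u,\xi,x).$$

**Lemma 4.3.** *The function $H$ is strictly convex in $u$, and*

$$
\Lambda(\xi,x)=\alpha x-h+\sum_{\ell=1}^m\big(\tfrac34\big)^{\ell+1}\xi_\ell+O(\varepsilon),\qquad \partial_x\Lambda=\alpha+O(\varepsilon). \tag{4.4}
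$$

*In the full network, with or without offsets, a sensor whose input wires are in states $\xi$ fires if $\Lambda(\xi,x)>\delta$, and does not fire if $\Lambda(\xi,x)<-\delta$.*

*Proof.* On the range of $u$ we have $\Phi_\alpha''=\mu(2-6b(u))/g\ge\mu$. The other terms of $H$ have bounded first and second derivatives, so $H$ is strictly convex. Since $\Phi_\alpha'(c)=O(\varepsilon^2)$, the minimum is at an interior point $u=c+O(\varepsilon^2)$.

The first row of the inverse of the symmetric matrix on the left of (4.1) has entries $(3/4)^{\ell+1}$, as substitution shows. Together with (2.3), this gives the first formula in (4.4). At the minimizer,

$$\partial_x\Lambda=\partial_xH=-\frac{F(u)}{\varepsilon g^2}+O(\varepsilon)=\alpha+O(\varepsilon).$$

Now define $H^*$ in the same way as $H$, but include the offsets and hold the gates adjacent to the comparator at their values in $v^\infty$. By Lemma 4.2, the functions $\omega_{\xi_\ell}$ and $b_1^{\rm out}$ change by $O(\varepsilon\delta)$. By contraction, so does $Y_0$. Hence $|H^*-H|\le\delta$ for small $\varepsilon$.

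Suppose that the sensor does not fire. Its limiting voltage $u$ has $b(u)=O(\varepsilon)$, and its output wire is in state $0$. By uniqueness, the limiting voltages in the wires and the ladder are those used to define $H^*(u)$. So $H^*(u)=0$, and $\Lambda\le\delta$.

Conversely, if $\Lambda<-\delta$, choose $u$ with $H^*(u)<0$. Together with the corresponding wire and ladder voltages, $u$ forms a barrier on the comparator. Since $u<1/2$, the sensor does not fire. ∎

### 4.5. Comparators can be programmed

The error $O(\varepsilon)$ in (4.4) is too large for us to read off a suitable word. We find one by a search instead.

**Proposition 4.4.** *Given $\alpha=\pm1$ and a rational $r\in[0,1]$, one can compute a word $\xi$, in time polynomial in $m$ and the bit length of $r$, with the following property. A sensor of sensitivity $\alpha$ receiving $\xi$ fires if $\alpha(x-r)\ge5\delta$, and does not fire if $\alpha(x-r)\le-5\delta$.*

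We say that $\xi$ *sets the comparator to $r$*.

*Proof.* By Lemma 4.3 it is enough to achieve $|\Lambda(\xi,r)|\le3\delta$. We fix $x=r$ and omit it from the notation.

*Comparing two words.* Subtract the equations (4.1) for words $\xi$ and $\xi'$ at the same $u$. By the mean value theorem, $Y-Y'$ solves a symmetric tridiagonal system with diagonal $D_\ell+O(\varepsilon)$ and off-diagonal entries $-1$. The right-hand side is $0$ for $\ell=0$, and $(\xi_\ell-\xi'_\ell)(1+O(\varepsilon))$ for $\ell\ge1$. Therefore

$$Y_0-Y_0'=\sum_{\ell=1}^m\rho_0\rho_1\cdots\rho_\ell\,(\xi_\ell-\xi_\ell')(1+O(\varepsilon)),$$

where $\rho_{m+1}=0$ and $\rho_\ell=1/(D_\ell+O(\varepsilon)-\rho_{\ell+1})$.

We have $\rho_m=3/4+O(\varepsilon)$, and $\rho\mapsto1/(25/12-\rho)$ maps $[0.7,0.8]$ into $[0.72,0.78]$. So $\rho_0,\dots,\rho_m$ all lie in $[0.7,0.8]$. Since $0.7+0.7^2>1$, any digit is outweighed by the next two. These estimates hold for every $u$, and $H$ depends on the word only through $Y_0$. For a prefix $\pi$, they give

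$$
\Lambda(\pi01\cdots1)\ge\Lambda(\pi10\cdots0)\qquad\text{if }|\pi|\le m-3, \tag{4.5}
$$

$$
\Lambda(\pi11)\le\Lambda(\pi00)+2\delta\qquad\text{if }|\pi|=m-2. \tag{4.6}
$$

*The search.* We build $\pi$ digit by digit, maintaining

$$\Lambda(\pi0\cdots0)\le\delta,\qquad\Lambda(\pi1\cdots1)\ge-\delta .$$

This holds for the empty prefix by (4.4), because $\alpha r-h\in[-3/2,-1/2]$ and $\sum_{\ell=1}^m(3/4)^{\ell+1}>2$. At each step, compute $\Lambda(\pi10\cdots0)$ to within $\delta$. Append $1$ if the computed value is at most $0$, and append $0$ otherwise. Both inequalities persist, by (4.5) in the second case. After $m-2$ steps, (4.6) gives $|\Lambda(\pi00)|\le3\delta$.

*Running time.* All computations use $O(m)$ binary digits, with constants depending on the fixed numbers $v_T$ and $\varepsilon$. Bisection evaluates $\Psi$, on $[0,v_T]$ or $[1/2,1]$ according to the sign of $I$. The contraction constants for wires and ladders are below $1$ uniformly in $m$, so $O(m)$ iterations of each evaluate $H$ to the required accuracy. Finally, $H$ is convex in $u$, with Lipschitz constant independent of $m$. So $O(m)$ steps of ternary search find its minimum value to within $\delta$. By convexity, each inexact comparison costs at most twice the evaluation error. ∎

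### 4.6. A network can read the digits of $g$

For $0\le x<1$, let $d(x)\in\{0,1\}^n$ be the first $n$ binary digits of $x$, using the terminating expansion when there is one.

**Theorem 4.5.** *Let $v_T\in(0,1/2)$ be rational. There are constants $0<g_-<g_+$, $\Delta$, and $\gamma>0$, depending only on $v_T$, with the following property. From any Boolean circuit $\mathcal C$ with $n$ inputs one can construct, in time polynomial in $n$ and the size of $\mathcal C$, a network with identical junctions and degrees at most $\Delta$ such that, for $g=g_-+(g_+-g_-)x$ and $0\le x<1$:*

1. *If $\mathcal C(d(x))=0$, the target does not fire.*
2. *If $\mathcal C(d(x))=1$ and $x$ is at distance at least $2^{-n-2}$ from all multiples of $2^{-n}$, the target fires.*

*Both statements remain true if the threshold of each cell is changed, separately, by at most $\gamma2^{-n}$.*

*Proof.* Every Boolean circuit can be built from our wires and gates with constant-factor overhead in the number of gates, provided that each input is supplied together with its negation. One carries both values through the circuit and uses De Morgan's laws [3]. One-input OR gates provide fan-out, and Lemma 4.1 shows that the result computes correctly.

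For $j=1,\dots,n$, take a comparator $P_j$ with $\alpha=1$ and a comparator $Q_j$ with $\alpha=-1$. Their outputs will represent $d_j$ and its negation. Given $d_1,\dots,d_{j-1}$, put

$$r_j=\sum_{i<j}d_i2^{-i}+2^{-j}.$$

By Proposition 4.4, words setting $P_j$ to $r_j+6\delta$ and $Q_j$ to $r_j-6\delta$ can be computed from these digits in time polynomial in $n$. A polynomial-time algorithm can be converted, in polynomial time, into a circuit for inputs of a given length [1, Ch. 6]. We build this circuit, feed it the outputs of $P_i,Q_i$ for $i<j$, and let it drive the input wires of $P_j$ and $Q_j$. The target is a gate computing

$$\mathcal C(d)\wedge\bigwedge_{j=1}^n(P_j\vee Q_j).$$

Suppose that the first $j-1$ pairs represent the correct digits of $x$. Then $P_j$ can fire only if $x>r_j$, and $Q_j$ only if $x<r_j$. So if either fires, the $j$-th pair is correct too. Moreover, one of them does fire if $|x-r_j|\ge11\delta$.

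If the target fires, some member of every pair fires. By induction all pairs are correct, and so $\mathcal C(d(x))=1$. This proves statement 1. Statement 2 follows by the same induction, because $11\delta<2^{-n-2}$.

Section 4.1 converts the network to one with identical junctions, with $g_-=1/B_0$ and $g_+=(1+\varepsilon^2)/B_0$. Finally, let $\gamma=\varepsilon^4/125$. Changing a threshold by at most $\gamma2^{-n}$ changes $F$ by at most $\varepsilon^4\delta$ on $[0,1]$. By comparison, the perturbed solution lies between those with constant added currents $\pm\varepsilon^4\delta$. Both statements hold for these two solutions, and hence for the perturbed one. ∎

Taking $\mathcal C(d)=d_n$ gives at least $2^{n-1}$ windows with $n^{O(1)}$ cells. We record this consequence.

**Corollary 4.6.** *For rational $v_T\in(0,1/2)$ there is $c>0$ such that, for all large $N$, some network with at most $N$ cells, identical junctions, and degrees at most $\Delta$ has at least $2^{N^c}$ windows.*

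## 5. Limits on predicting propagation

### 5.1. Deciding whether any conductance works is NP-hard

For the single cell of [11], one inequality, $k<k_{\rm peak}$, tells us whether some conductance allows firing. Unless P = NP, no efficiently checkable condition does the same for networks.

**Theorem 5.1.** *For each rational $v_T\in(0,1/2)$ there is a constant $\Delta'$ for which the following problem is NP-hard: given a network with identical junctions and degrees at most $\Delta'$, decide whether its target fires for some $g>0$.*

*Proof.* We reduce from circuit satisfiability. Give the circuit $n_0$ additional leading inputs that it ignores, where $2^{-n_0}\le\varepsilon^2$. Take the network of Theorem 4.5 before the conversion of Section 4.1. We must rule out firing for $g\notin[1,1+\varepsilon^2)$, and we do so with one more cell that has a narrow window of its own.

Let $\nu=\varepsilon^2$ and $g_c=1+\varepsilon^2/2$. The new target is a switch built with $\nu$ in place of $\varepsilon$. It has $\alpha=0$ and $h=1/2$, and is joined to the old target with strength $1$. We then divide its three weights by $g_c$. The old target is readjusted according to Definition 2.3. Its input changes by only $O(\varepsilon^3)$, so Lemma 4.1 and the rest of the construction are unaffected.

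For every $g>0$, the new cell satisfies

$$g_cR=\tau F(v)+(v-v_T)^2(1-v_T-v)+\nu^3\big(b_{\rm old}-\tfrac12\big),\qquad\tau=\frac{g_c}g-1 .$$

If the old target does not fire, then $b_{\rm old}\le1/2$, and $v_T$ is a barrier. If $g\notin[1,1+\varepsilon^2)$, then $|\tau|\ge\nu/3$, and $v=v_T-\nu^{3/2}\operatorname{sgn}\tau$ is a barrier. Indeed, the first term is then at most $-\lambda\nu^{5/2}/6$, and the others are $O(\nu^3)$. So the new target can fire only if the circuit is satisfiable.

Conversely, suppose that the circuit is satisfiable. Since it ignores its first $n_0$ inputs, the old target fires for some $x\in[1/2,1/2+2^{-n_0}]$. For this $x$ we have $1\le g/g_c\le1+\nu^2$. The new cell has input $1/2+O(\varepsilon)$, so it fires by Lemma 2.4(b). The conversion of Section 4.1 completes the reduction. ∎

### 5.2. Threshold errors limit the number of alternations

We say that a network *alternates $L$ times with tolerance $\sigma$* if there are $g_1<\dots<g_{2L}$ in $[g_-,g_+]$ with the following property. Whenever all thresholds are within $\sigma$ of $v_T$, the target fires at $g_k$ for even $k$, and does not fire for odd $k$.

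**Theorem 5.2.** *Let $0<\sigma<v_T$. On any interval $[g_-,g_+]\subset(0,\infty)$, a network of any size and with any weights that alternates $L$ times with tolerance $\sigma$ satisfies*

$$2L-1\le\frac{\log(g_+/g_-)}{\log(1+\sigma)} .$$

*For rational $v_T$ and the interval of Theorem 4.5, this is sharp up to a constant factor. For $\sigma\le\gamma/2$, some network with identical junctions, degrees at most $\Delta$, and $(\log(1/\sigma))^{O(1)}$ cells achieves $L\ge\gamma/(4\sigma)$.*

*Proof.* If $|g'/g-1|\le\sigma$, then for $0\le v\le1$,

$$\frac{v(v-v_T+\sigma)(1-v)}{g'}\ge\frac{v(v-v_T)(1-v)}{g}.$$

So the limiting state at conductance $g'$ and threshold $v_T-\sigma$ is a barrier at conductance $g$ and threshold $v_T$. Firing in the latter system implies firing in the former. Hence $g_{k+1}/g_k>1+\sigma$ for every $k$, which proves the bound.

For the example, use Theorem 4.5 with $\mathcal C(d)=d_n$ and the largest $n$ such that $\gamma2^{-n}\ge\sigma$. The midpoints of the $2^n$ dyadic intervals give $L=2^{n-1}\ge\gamma/(4\sigma)$. ∎

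## 6. Discussion

We showed that the single window found in [11] gives way, in the worst case, to exponentially many windows in a network. The mechanism uses only the two sides of the peak identified there. A cell on the rising side reports that $g$ is large enough, and a cell on the falling side reports that $g$ is small enough. Each report moves the point at which later cells respond, so a few cells can subdivide a range of conductances many times.

Our examples are designed, and we do not claim that tissue resembles them. The interval $[g_-,g_+]$ is narrow and the degree bound is large, although neither depends on the size of the network. The model has no recovery currents. What the examples rule out is a general theorem bounding the number of windows in terms of the highest connectivity. Theorem 5.2 shows what can be said in general: a fixed uncertainty in the threshold leaves only boundedly many reliable alternations in a given interval, however large the network is.

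Several questions remain. The base of the exponential in Theorem 3.2 is determined only to lie between $\sqrt2$ and $5$. We have not optimized the exponent $c$ in Corollary 4.6, and we do not know whether identical junctions allow $2^{\Omega(N)}$ windows. Our networks also contain loops, and the proofs do not determine how fast the number of windows can grow with $N$ in trees.

## Appendix. Doing without neighbors held at rest

The resting neighbors in Theorem 3.2 can be replaced by ordinary cells. Only the upstream voltage is then held fixed.

**Proposition A.1.** *For every $v_T\in(0,1/2)$ there is an integer $K$ such that, for each $N\ge2$, some network (2.1) with $(K+1)N$ cells and all $q_i=0$ has at least $2^{\lfloor N/2\rfloor}$ windows.*

*Proof.* In each switch, replace the term $-qv$ by $K$ new cells, each joined only to that switch, with weight $q/K$. By Lemma 2.2, their limiting voltage is the smallest root $\ell=\ell(v,g,q)$ of

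$$F(\ell)+\frac{gq}K(v-\ell)=0 .$$

Since $F'(0)<0$, the implicit function theorem gives $\ell\to0$ in $C^3$ as $K\to\infty$, uniformly for $v\in[0,1]$ and bounded $g,q$. Apart from junctions with other switches, the function $R$ of the switch becomes

$$E_K(v,g,p,q)=F(v)/g+p(1-v)-q(v-\ell).$$

Consider the three equations $E_K=\partial_vE_K=\partial_gE_K=0$ at $g=1$, in the unknowns $(v,p,q)$. In the limit $K=\infty$ they have the solution $(v_T,\lambda v_T,\lambda(1-v_T))$, with Jacobian determinant

$$\det\begin{pmatrix}0&1-v_T&-v_T\\2\mu&-1&-1\\-\lambda&0&0\end{pmatrix}=\lambda\ne0 .$$

Fix $K$ large. There is then a nondegenerate solution $(c_0,p_0,q_0)$ nearby. The function $E_K(\cdot,1,p_0,q_0)$ has a simple zero $z_0$ near $1-v_T$, and its third derivative is close to $-6$ on $[0,1]$. In particular, $0<c_0<1/2<z_0<1$.

Redefine $b(v)=(v-c_0)/(z_0-c_0)$ and $w_{ij}=\varepsilon^3J_{ij}/(z_0-c_0)$, and set

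$$\Phi_i(v,g)=E_K(v,g,p_i,q_i)-(v-c_0)\sum_jw_{ij}+\varepsilon^3h_i .$$

Here $q_i$ denotes the total weight to the $K$ new cells. Then $R_i=\Phi_i+\varepsilon^3\big(\sum_jJ_{ij}b(v_j)-h_i\big)$, as before. By the implicit function theorem, we can choose $(c_i,p_i,q_i)$ within $O(\varepsilon)$ of $(c_0,p_0,q_0)$ so that

$$\Phi_i=\partial_v\Phi_i=0,\qquad\partial_g\Phi_i=\varepsilon\alpha_i\qquad\text{at }(v,g)=(c_i,1).$$

The function $\Phi_i(\cdot,1)$ also has a zero $z_i=z_0+O(\varepsilon)$. By the remainder formula for Hermite interpolation, it equals $(v-c_i)^2(z_i-v)$ times a factor between $1/2$ and $2$. Expanding in $g-1=\varepsilon^2x$ gives (2.3), with this factor in its first term.

The proof of Lemma 2.4 uses only that expansion, so it applies with different constants. In the proof of Proposition 3.1, extend the barrier to the new cells by the values $\ell(\bar v_i,g,q_i)$. The construction of Theorem 3.2 then applies unchanged. ∎
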